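\documentclass{article}
\usepackage{amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\p{{\bf p}} \def\q{{\bf q}} \def\w{{\bf w}}
\def\va{{\bf a}} \def\vl{{\bf l}} \def\vr{{\bf r}}
\def\vu{{\bf u}} \def\vv{{\bf v}} \def\U{{\bf U}}
\def\Var{{\rm Var}} \def\qed{\hfill$\square$}

\begin{document}

\title{Online Aggregation of Experts with Confidence\\ Against the Best Normalized Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential prediction with $N$ experts that report confidence levels.
The standard algorithms multiply a weight vector by the confidences and normalize it.
Their regret bounds, however, do not compare them with the best weight vector used in the
same way. We determine the cost of this comparison.
(1) These algorithms, including ConfHedge of V'yugin and Trunov, can suffer linear regret.
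(2) If the comparison vector switches $k$ times and its mean confidence is always at least
$1/\kappa$, the minimax regret over $T$ steps is of order $\min\{T,\sqrt{(k+1)DT}\}$, where
$D=\kappa\ln(eN/\kappa)$ for $\kappa\le N$ and $D=N\ln(e\ln(e\kappa/N))$ for $\kappa>N$.
If nonzero confidences are at least $1/W$, then $D$ is replaced by $\min\{D,N\ln(N+\ln W)\}$.
(3) One algorithm without parameters attains all these rates and admits signed unbounded losses.
We also show that a polynomial-time algorithm, even for confidences $1/2$ and $1$, would
give a polynomial-time test for noisy parities of logarithmic size.
\end{abstract}

\section{Introduction}

We work in the Hedge setting of \citet{FS97}, extended by confidence levels as in
\citet{BM07}. Before step $t$, each expert $i$ reports a number $p_{i,t}\in[0,1]$, and
$p_{i,t}=0$ means that the expert sleeps. For a weight vector $\w$ and a confidence vector $\p$,
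define the {\it normalized mixture}
\begin{equation}\label{mix}
\w|\p=\frac{(w_1p_1,\dots,w_Np_N)}{\w\cdot\p}.
\end{equation}
The ConfHedge-1 algorithm of \citet{VT18} maintains weights $\w_t$, predicts with $\w_t|\p_t$,
and suffers the loss $h_t=(\w_t|\p_t)\cdot\vl_t$, where $\vl_t$ is the loss vector of the experts.
The algorithms of \citet{GSE14} and \citet{LS15} have the same form.

\citet{VT18} allow signed unbounded losses and bound the confidence shifting regret with
respect to probability vectors $\q_1,\dots,\q_T$, called comparison vectors. This regret can
be written as
\[
R^{(\q)}_T=\sum_{t=1}^T\sum_{i=1}^Nq_{i,t}p_{i,t}(h_t-l_{i,t})
=\sum_{t=1}^T(\q_t\cdot\p_t)\bigl(h_t-(\q_t|\p_t)\cdot\vl_t\bigr).
\]
So each step is discounted by the mean confidence $\q_t\cdot\p_t$ of the comparator.
The same discount appears for sleeping experts in \citet{FSSW97} and \citet{DGGS13}.
In the electricity forecasting experiments of \citet{VT18}, on the other hand, algorithms are
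judged by their total loss, in which all steps count equally.

This suggests a question: can the learner's total loss be close to the total loss of the
rule (\ref{mix}) with the best weights in hindsight? We therefore study the
{\it normalized shifting regret}
\begin{equation}\label{regret}
\bar R^{(\q)}_T=\sum_{t=1}^T\bigl(h_t-(\q_t|\p_t)\cdot\vl_t\bigr).
\end{equation}
The loss of the comparator is now a sum of ratios and is not convex in $\q$.

Two extreme cases are known for a constant comparator and losses in $[0,1]$. If all confidences
equal $1$, the minimax regret is of order $\sqrt{T\ln N}$. If they equal $0$ or $1$ and $\q$ is
unrestricted, the problem is that of competing with the best ranking of the experts.
\citet{KNS10} found its rate, $\sqrt{TN\ln N}$. For general confidences with
$\q\cdot\p_t\ge1/\kappa$, the contraction inequality of \citet{RST15}, applied to the ratio,
gives $O(\kappa\sqrt{T\ln N}\ln^{3/2}T)$. We know of no sharp bound between the two extremes,
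and of none for fractional confidences.

Our first contribution is the minimax value of (\ref{regret}) up to a universal constant. It is
found jointly in $T$, $N$, $\kappa$, the number of switches and the smallest nonzero confidence
(Theorems~\ref{upper} and~\ref{lower}). For a constant comparator and $\kappa\le N$ the rate is
$\sqrt{T\kappa\ln(eN/\kappa)}$. Beyond $\kappa=N$ its growth in $\kappa$ is doubly
logarithmic, and it is unbounded even for two experts. The upper bound is attained by one
algorithm, which needs neither these parameters nor a bound on the losses.

The second contribution consists of two obstacles. No deterministic algorithm of the usual form
has sublinear normalized regret (Proposition~\ref{proper}). Also, a polynomial-time algorithm
would detect sparse noisy parities (Proposition~\ref{hard}). \citet{KS14} proved a hardness
result for rankings; ours holds when no expert ever sleeps.

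Section~\ref{alg} contains the algorithm and the main theorems, and Section~\ref{apps} discusses
applications and running time. The upper bound is proved in Appendices~\ref{main} and~\ref{tech},
and the negative results in Appendix~\ref{low}. The data are adversarial throughout.

\begin{table}[h]
\begin{tabular}{ll}
$N\ge2$ & number of experts\\
$\p_t$, $\vl_t$, $\q_t$ & confidence, loss and comparison vectors\\
$\w^*_t$, $h_t=\w^*_t\cdot\vl_t$ & prediction and loss of the learner\\
$l^-_t$, $l^+_t$ & least and greatest $l_{i,t}$ over $i$ with $p_{i,t}>0$\\
$s_t=l^+_t-l^-_t$, $V_T=\sum_{t\le T}s_t^2$ & loss range and sum of squared ranges\\
$k$ & bound on the number of $t$ with $\q_t\ne\q_{t-1}$\\
$1/\kappa$ & lower bound on $\q_t\cdot\p_t$\\
$1/W$ & lower bound on nonzero confidences
\end{tabular}
\caption{Notation}
\end{table}

\section{Online loss allocation against normalized mixtures}\label{alg}

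At step $t$ the learner receives a nonzero vector $\p_t\in[0,1]^N$ and chooses a probability
vector $\w^*_t$ which vanishes on the sleeping experts. Then it receives $\vl_t\in\mathbb R^N$
and suffers $h_t=\w^*_t\cdot\vl_t$. Scaling $\p$ does not change (\ref{mix}), so we assume
$\max_ip_{i,t}=1$. We use the notation $\vv|\p$ for all nonnegative vectors $\vv$, putting
$\vv|\p=\p/\|\p\|_1$ if $\vv\cdot\p=0$.

We always assume $\q_t\cdot\p_t>0$. For $\kappa,W\in[1,\infty]$ consider the conditions
\begin{align}
&\q_t\cdot\p_t\ge1/\kappa &&\mbox{for all } t\le T,\label{c1}\\
&p_{i,t}\in\{0\}\cup[1/W,1] &&\mbox{for all } i \mbox{ and } t\le T.\label{c2}
\end{align}
The value $\infty$ imposes no restriction. If all confidences lie in $[1/\kappa,1]$, then
every comparison sequence satisfies (\ref{c1}). Define
\[
D_1(\kappa)=\begin{cases}\kappa\ln(eN/\kappa),&\kappa\le N,\\
N\ln\bigl(e\ln(e\kappa/N)\bigr),&\kappa>N,\end{cases}
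\qquad D_2(W)=N\ln(N+\ln W).
\]
Both functions are continuous, increase to infinity, and are at least $1$.

The learner has to leave the family of rules with which it competes.

\begin{proposition}\label{proper}
Let $N=2$ and $1<\kappa<\infty$. Suppose that a deterministic algorithm predicts with
$\w_t|\p_t$, where $\w_t$ is chosen before $\p_t$ is seen. Then there are confidences in
$\{1/\kappa,1\}$, losses in $\{0,1\}$ and a constant comparison vector such that
$\bar R^{(\q)}_T\ge\frac{\kappa-1}{2(\kappa+1)}T$.
\end{proposition}

Our starting point is the view of $p_i$, taken by \citet{VT18}, as the probability of following
expert $i$. Draw an expert $i$ from $\q$ and accept it with probability $p_i$; after a rejection,
draw again. The accepted expert has distribution $\q|\p$. Thus $\q|\p$ is linear in the law of the
sequence of draws, and under (\ref{c1}) about $\kappa$ draws are enough. The next definition
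isolates what we need from this representation.

Let $G_0,G_1,\dots$ be disjoint finite nonempty sets, called levels. Suppose that each element
$g$ assigns to each $\p$ a vector $g(\p)\in\mathbb R^N$ which vanishes on the sleeping experts and
satisfies $\|g(\p)\|_1\le2$. A {\it state} $\va=(a_g)$ consists of one probability distribution
on each level. Let $K(\p)$ be the set of states such that
\begin{equation}\label{moment}
\sum_{g\in G_b}a_g\,(g(\p)\cdot\vr)^2\le196\cdot4^{-b}
\quad\mbox{for all } b\ge0 \mbox{ and } \vr\in[-1,1]^N,
\end{equation}
and such that
\[
F(\va,\p)=\sum_{b\ge0}\sum_{g\in G_b}a_g\,g(\p)
\]
is a probability vector. By (\ref{moment}) and the Jensen inequality, the $b$th term of this series
has $\ell_1$-norm at most $14\cdot2^{-b}$.

Given a set of admissible pairs $(\q,\p)$, an {\it expansion scheme of complexity $D\ge1$} consists of
such levels with $\ln|G_b|\le6(b+1)D$, and of a state $\va^{\q}$ for each $\q$, such that
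\begin{equation}\label{scheme}
\va^{\q}\in K(\p)\quad\mbox{and}\quad F(\va^{\q},\p)=\q|\p
\quad\mbox{for all admissible }(\q,\p).
\end{equation}
Note that $\va^{\q}$ does not depend on $\p$. Put $\beta_b=4^{-b}/|G_b|$ and define the divergence
\[
B(\va,\va')=\sum_{b\ge0}2^{-b}\sum_{g\in G_b}(a_g+\beta_b)\ln\frac{a_g+\beta_b}{a'_g+\beta_b}.
\]

\medskip
\noindent{\bf ChainHedge-1}
{\small
\medskip\hrule\medskip
\noindent Parameters: an expansion scheme of complexity $D$ and an integer $n\ge1$.\\
Let $\va_1$ be uniform on each level.\\
FOR $t=1,2,\dots$\\
Receive $\p_t$. If $K(\p_t)$ is empty, predict with $\p_t/\|\p_t\|_1$ and keep the state.
Otherwise proceed as follows.\\
{\bf Confidence Update}\\
Let $\hat\va_t$ minimize $B(\va,\va_t)$ over $\va\in K(\p_t)$.\\
Predict with $\w^*_t=F(\hat\va_t,\p_t)$ and receive $\vl_t$.\\
{\bf Learning Rate Update}\\
Put $\eta_t=\frac12\sqrt{nD/V_t}$ if $V_t>0$, and $\eta_t=0$ otherwise.\\
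{\bf Loss Update}\\
Let $\va_{t+1}$ minimize $\eta_tF(\va,\p_t)\cdot\vl_t+B(\va,\hat\va_t)$ over $\va\in K(\p_t)$.\\
ENDFOR
\medskip\hrule\medskip}

This is mirror descent with the scale-free learning rate of \citet{OP18}. The use of levels is a
form of chaining (\citealt{CL99}, \citealt{GG15}). Bregman projections were used for tracking by
\citet{HW01}, and a shifted multiscale entropy by \citet{BCLLM18}. Specific to our problem are the
constraint (\ref{moment}), which makes $B$ strongly convex with respect to the predictions, and the
following three schemes.

\smallskip
{\bf Example 1.} Let $\kappa\le N$, and let the pairs with $\q\cdot\p\ge1/\kappa$ be admissible.
Put $m=\lceil2\kappa\rceil$. Given a multiset $A$ of $m$ experts, go through it in uniformly random
order and accept each entry $i$ independently with probability $p_i$. Let the $i$th coordinate of
$\vu_A(\p)$ be the probability that the first accepted entry is $i$. The probability that none is
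accepted is $c_A(\p)=\prod_{i\in A}(1-p_i)$, with multiplicities. The level $G_b$ consists of all
tuples $g=(A_0,\dots,A_b)$, and
\[
g(\p)=c_{A_0}(\p)\cdots c_{A_{b-1}}(\p)\,\vu_{A_b}(\p).
\]
Under $\va^{\q}$, the multisets are formed by independent draws from $\q$.

\smallskip
The other two schemes come from approximations $\U^b$ of $\q$ with precision $\epsilon=2^{-b}$.
These are independent random vectors with values in finite sets $Y_b$. Take $G_0=Y_0$, with
$g(\p)=\vv|\p$ for $g=\vv$. For $b\ge1$ take $G_b=Y_b\times Y_{b-1}$, with
$g(\p)=\vv|\p-\vv'|\p$ for $g=(\vv,\vv')$. The state $\va^{\q}$ consists of the laws of $\U^0$ and of
the pairs $(\U^b,\U^{b-1})$.

\smallskip
{\bf Example 2.} Let $N<\kappa<\infty$, with admissible pairs as in Example~1. To obtain $\U^b$, round
the coordinates of $\q$ independently and without bias to adjacent points of the grid
$\{0\}\cup\{\epsilon^2(1+\epsilon)^j/\kappa:j=0,1,\dots\}$. The set $Y_b$ consists of the grid vectors
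with sum at most $3$.

\smallskip
{\bf Example 3.} Let $W<\infty$, and let the pairs with $\q\cdot\p>0$ and all
$p_i\in\{0\}\cup[1/W,1]$ be admissible. Sort $\q$ so that $q_{(1)}\ge\dots\ge q_{(N)}$. Call
$\ln(q_{(j)}/q_{(j+1)})$ the $j$th gap; it is infinite if $q_{(j+1)}=0$. Truncate each gap at
$L=\ln(NW/\epsilon)$ and round it up to a multiple of $\epsilon/N$. Let $\U^b$ be the vector with the
same order, the new gaps, and largest coordinate $1$. The set $Y_b$ consists of all vectors so obtained.

\smallskip
In Appendix~\ref{tech} we show that these schemes have complexities $D_1(\kappa)$, $D_1(\kappa)$ and
$D_2(W)$, respectively.

To remove the parameters, define $\kappa_\nu$ and $W_\nu$ by $D_1(\kappa_\nu)=2^\nu D_1(1)$ and
$D_2(W_\nu)=2^\nu D_2(1)$. For all integers $\alpha,\nu\ge0$ run two copies of ChainHedge-1 with
$n=2^\alpha$, one for $\kappa_\nu$ and one for $W_\nu$, each with prior weight $2^{-\alpha-\nu-3}$.
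Let $\pi_j$ and $H_{j,t}$ be the prior weight and the cumulative loss of copy $j$. The algorithm
{\bf ChainHedge-2} averages the predictions of the copies with weights proportional to
$\pi_j\exp(-H_{j,t-1}/\sqrt{V_{t-1}})$, or to $\pi_j$ if $V_{t-1}=0$.

\begin{theorem}\label{upper}
For any $T$, any real losses, and any comparison sequence with at most $k$ switches such that
(\ref{c1}) and (\ref{c2}) hold with $D=\min\{D_1(\kappa),D_2(W)\}<\infty$, ChainHedge-2 satisfies
\[
\bar R^{(\q)}_T\le450\sqrt{(k+1)\,D\sum_{t=1}^Ts_t^2}.
\]
\end{theorem}

\begin{theorem}\label{lower}
Let $N\ge2$, $T\ge1$, $k\ge0$, $\kappa,W\in[1,\infty]$ and $D=\min\{D_1(\kappa),D_2(W)\}$. For any
algorithm, possibly randomized, there are losses in $[0,1]$, confidences, and a comparison sequence
with at most $k$ switches, satisfying (\ref{c1}) and (\ref{c2}), such that
\[
E\bar R^{(\q)}_T\ge\frac1{84}\min\left\{T,\sqrt{(k+1)DT}\right\}.
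\]
For $\kappa<\infty$ the same bound, with $D=D_1(\kappa)$, holds if (\ref{c2}) is replaced by the
requirement that all confidences lie in $[1/\kappa,1]$.
\end{theorem}

For losses in $[0,1]$ we have $s_t\le1$ and $\bar R^{(\q)}_T\le T$, so the two bounds match.

\begin{corollary}\label{minimax}
For losses in $[0,1]$, the minimax normalized shifting regret under (\ref{c1}) and (\ref{c2}) is,
up to universal constant factors,
\[
\min\left\{T,\sqrt{(k+1)\,T\min\{D_1(\kappa),D_2(W)\}}\right\}.
\]
\end{corollary}

For $k=0$, the case $\kappa=1$ gives the rate of Hedge, and the case $W=1$, $\kappa=\infty$ gives the
rate of \citet{KNS10}. For $\kappa\le N/2$, the quantity $D_1(\kappa)$ is, up to a constant, the
information needed to choose one expert in each of $\kappa$ disjoint groups. So arbitrary overlapping
confidences cost no more than $\kappa$ separate regimes. For $\kappa=W=\infty$ the regret is linear
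already with two experts, so some restriction of this kind is necessary.

\section{Applications and running time}\label{apps}

\subsection{Trapezoidal confidence functions}

\citet{VT18} build a confidence as a product of three trapezoidal functions of calendar variables.
Suppose that each slope goes from $0$ to $1$ in at most $\tau$ equal steps. Then (\ref{c2}) holds
with $W=\tau^3$, and Theorem~\ref{upper} gives
\[
\bar R^{(\q)}_T\le450\sqrt{(k+1)\,V_T\,N\ln(N+3\ln\tau)}
\]
for every comparison sequence with at most $k$ switches. If $\ln\tau$ is polynomial in $N$, this has
the order of the optimal bound for sleeping experts.

\subsection{Aggregation of forecasts}

Let the experts give forecasts $c_{i,t}\in\mathbb R$, and let the loss $\lambda(\omega,\gamma)$ be
convex in the forecast $\gamma$. Predict $\gamma_t=\sum_iw^*_{i,t}c_{i,t}$, and feed ChainHedge-2
with the signed losses $l_{i,t}=\nabla_tc_{i,t}$, where $\nabla_t$ is a subgradient of
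$\lambda(\omega_t,\cdot)$ at $\gamma_t$. By convexity, Theorem~\ref{upper} then bounds
\[
\sum_{t=1}^T\lambda(\omega_t,\gamma_t)-
\sum_{t=1}^T\lambda\left(\omega_t,\frac{\sum_iq_{i,t}p_{i,t}c_{i,t}}{\sum_iq_{i,t}p_{i,t}}\right).
\]
For the absolute loss, $s_t$ is at most the spread of the forecasts of the awake experts.

\subsection{Running time}

ChainHedge uses infinitely many levels and is not meant for implementation. A finite algorithm is
available for known $\kappa$ and $T\ge2$, a constant comparator, and losses in $[0,1]$. Put
$m=\lceil\kappa\ln T\rceil$ and treat each of the $N^m$ lists of $m$ experts as a new expert. A list
predicts with the law of its first accepted entry, and uses $\p_t/\|\p_t\|_1$ if none is accepted.
For a list drawn from $\q$ the latter event has probability at most $(1-1/\kappa)^m\le1/T$. So the
expected total loss of this list is within $1$ of that of $\q$, and Hedge on the lists gives
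$\bar R^{(\q)}_T\le\sqrt{(T/2)\,m\ln N}+1$ (\citealt{CL06}, Theorem 2.2).

For fixed $\kappa$ this takes time $N^{O(\ln T)}$. The next proposition indicates that polynomial
time is out of reach. In the {\it noisy parity problem} with parameters $1\le d\le n$, we see
independent pairs $(x,y)$ with $x$ uniform on $\{-1,1\}^n$. We must decide, with success probability
$2/3$, whether $y$ is an independent uniform sign or the product of $d$ fixed unknown coordinates of
$x$, flipped with probability $1/4$.

\begin{proposition}\label{hard}
Suppose that an algorithm runs in time polynomial in $N$ and $T$ and, for some constants $C,c>0$,
guarantees $E\bar R^{(\q)}_T\le N^CT^{1-c}$ for constant comparison vectors, confidences in
$\{1/2,1\}$ and losses in $\{0,1\}$. Then the noisy parity problem can be solved in time polynomial in
$n$ and $2^d$.
\end{proposition}

For $d=\lceil\log_2n\rceil$ this time is polynomial, whereas the algorithms known to us take time
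$n^{\Omega(d)}$; see \citet{Val15}.

\section{Conclusion}

We have found the minimax cost of competing with the prediction rule of ConfHedge when its weights are
chosen in hindsight and may switch. It is determined by the mean confidence of the comparator and by
the smallest nonzero confidence, and it is attained without knowledge of these quantities or of the
scale of the losses. Deterministic algorithms that only update the weights of this rule cannot attain it.

A limitation of Theorem~\ref{upper} is that (\ref{c1}) is required at every step. We do not know
whether $\kappa$ can be replaced by the time average of $1/(\q_t\cdot\p_t)$ without an additional
logarithmic factor. We have not optimized the constants or carried out numerical experiments.

\appendix

\section{Main lemma}\label{main}

Fix an expansion scheme of complexity $D$.

\begin{lemma}\label{div}
The divergence $B$ has the following properties.
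\begin{itemize}
\item[(i)] $0\le B(\va,\va')\le60D$ for all states $\va,\va'$.
\item[(ii)] $\|F(\va,\p)-F(\va',\p)\|_1\le40\sqrt{B(\va,\va')}$ for all $\va,\va'\in K(\p)$.
\item[(iii)] Let $K(\p)$ be nonempty and $f(\va)=F(\va,\p)\cdot\vl$, where $\vl\in\mathbb R^N$. For any
state $\va'$, the function $f+B(\cdot,\va')$ has a minimizer $\va^+$ on $K(\p)$, and for all $\va\in K(\p)$,
\[
f(\va^+)-f(\va)\le B(\va,\va')-B(\va,\va^+)-B(\va^+,\va').
\]
\end{itemize}
\end{lemma}
{\it Proof.} Put $x_g=a_g+\beta_b$ and $y_g=a'_g+\beta_b$ for $g\in G_b$. On this level both vectors have
sum $1+4^{-b}\le2$. Hence the inequality $x\ln\frac xy-x+y\ge\frac{(x-y)^2}{2(x+y)}$, which follows from
the Taylor formula, gives
\begin{equation}\label{chi}
\sum_b2^{-b}\sum_{g\in G_b}\frac{(x_g-y_g)^2}{x_g+y_g}\le2B(\va,\va').
\end{equation}
In particular, $B\ge0$. Also,
\begin{equation}\label{log}
\left|\ln\frac{x_g}{y_g}\right|\le\ln\left(1+\frac1{\beta_b}\right)\le\ln2+b\ln4+6(b+1)D\le7.5(b+1)D.
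\end{equation}
Therefore $B\le15D\sum_b(b+1)2^{-b}=60D$, which proves (i).

Let $\va,\va'\in K(\p)$ and $\vr\in[-1,1]^N$. By (\ref{moment}) and $|g(\p)\cdot\vr|\le2$,
\[
\sum_b2^b\sum_{g\in G_b}(x_g+y_g)(g(\p)\cdot\vr)^2\le\sum_b2^b\cdot2(196+4)4^{-b}=800.
\]
Together with (\ref{chi}) and the Cauchy--Schwarz inequality, this yields
\[
\bigl|(F(\va,\p)-F(\va',\p))\cdot\vr\bigr|
=\Bigl|\sum_b\sum_{g\in G_b}(x_g-y_g)\,g(\p)\cdot\vr\Bigr|\le\sqrt{1600\,B(\va,\va')}.
\]
Maximizing over $\vr$ proves (ii).

The states satisfying (\ref{moment}) form a convex set which is compact in the product topology. On this
set the series for $F(\cdot,\p)$ and $B(\cdot,\va')$ converge uniformly. Hence both functions are
continuous, $K(\p)$ is convex and compact, and $\va^+$ exists. The derivative of $f+B(\cdot,\va')$ at
$\va^+$ in the direction $\va-\va^+$ is nonnegative. By (\ref{log}) it can be computed term by term, so
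\[
0\le f(\va)-f(\va^+)+\sum_b2^{-b}\sum_{g\in G_b}(a_g-a^+_g)\ln\frac{a^+_g+\beta_b}{a'_g+\beta_b}.
\]
The double sum equals $B(\va,\va')-B(\va,\va^+)-B(\va^+,\va')$. \qed

\begin{lemma}\label{mainlemma}
If the pairs $(\q_t,\p_t)$, $t\le T$, are admissible and the comparison sequence has at most $n-1$
switches, then ChainHedge-1 satisfies $\bar R^{(\q)}_T\le220\sqrt{nDV_T}$.
\end{lemma}
{\it Proof.} By (\ref{scheme}), $\va^{\q_t}\in K(\p_t)$, so these sets are nonempty. The initial steps with
$V_t=0$ contribute no regret, and we omit them. Put $f_t(\va)=F(\va,\p_t)\cdot\vl_t$ and
$B_t=B(\va_{t+1},\hat\va_t)$. Lemma~\ref{div}(iii) with $f=0$ gives
$B(\va^{\q_t},\hat\va_t)\le B(\va^{\q_t},\va_t)$. Applying it again, with $f=\eta_tf_t$, we obtain
\[
\eta_t\bigl(f_t(\va_{t+1})-f_t(\va^{\q_t})\bigr)\le B(\va^{\q_t},\va_t)-B(\va^{\q_t},\va_{t+1})-B_t.
\]
Both $F(\hat\va_t,\p_t)$ and $F(\va_{t+1},\p_t)$ are distributions on the awake experts, whose losses are
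within $s_t/2$ of a common value. So Lemma~\ref{div}(ii) gives
\[
h_t-f_t(\va_{t+1})\le20s_t\sqrt{B_t}\le\frac{B_t}{\eta_t}+100\eta_ts_t^2.
\]
Since $f_t(\va^{\q_t})=(\q_t|\p_t)\cdot\vl_t$, it follows that
\[
h_t-(\q_t|\p_t)\cdot\vl_t\le\frac{B(\va^{\q_t},\va_t)-B(\va^{\q_t},\va_{t+1})}{\eta_t}+100\eta_ts_t^2.
\]
Sum the first term by parts over an interval on which $\q_t$ is constant. Since $\eta_t$ is
nonincreasing, Lemma~\ref{div}(i) bounds this sum by $60D/\eta_T$. There are at most $n$ such intervals.
Using $\sum_ts_t^2/\sqrt{V_t}\le2\sqrt{V_T}$, we conclude that
\[
\bar R^{(\q)}_T\le\frac{60nD}{\eta_T}+100\sum_t\eta_ts_t^2\le(120+100)\sqrt{nDV_T}.
\]
\qed

\section{Technical bounds}\label{tech}

In the next three lemmas $(\q,\p)$ is admissible, $z=\q\cdot\p$ and $\vr\in[-1,1]^N$.

\begin{lemma}\label{ex1}
Example 1 is an expansion scheme of complexity $D_1(\kappa)$.
\end{lemma}
{\it Proof.} Let $A$ consist of $m$ independent draws from $\q$. In uniformly random order its entries are
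again independent draws from $\q$. With $\theta=(1-z)^m\le e^{-2}<1/4$, this gives
\[
Ec_A(\p)=\theta,\qquad
E\vu_A(\p)=\sum_{j=0}^{m-1}(1-z)^j(q_1p_1,\dots,q_Np_N)=(1-\theta)\,\q|\p.
\]
So level $b$ contributes $\theta^b(1-\theta)\,\q|\p$ to $F(\va^{\q},\p)$, and these terms sum to $\q|\p$.
Next, $|g(\p)\cdot\vr|\le c_{A_0}(\p)\cdots c_{A_{b-1}}(\p)\le1$. Hence
$E(g(\p)\cdot\vr)^2\le\theta^b\le4^{-b}$, which gives (\ref{moment}). Finally, $2\kappa\le m\le3\kappa$ and
$\kappa\le N$, so
\[
\frac{\ln|G_b|}{b+1}=\ln\binom{N+m-1}{m}\le m\ln\frac{e(N+m)}m\le3\kappa\ln\frac{3eN}{2\kappa}\le6D_1(\kappa).
\]
\qed

\smallskip
For Examples 2 and 3 it suffices to prove, with $\epsilon=2^{-b}$ and $\|X\|_2=\sqrt{EX^2}$, that
\begin{equation}\label{approx}
\bigl\|(\U^b|\p-\q|\p)\cdot\vr\bigr\|_2\le4.5\epsilon,\qquad\ln|Y_b|\le3(b+1)D.
\end{equation}
Indeed, the partial sums of $F(\va^{\q},\p)$ equal $E(\U^b|\p)$ and then converge to $\q|\p$.
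Condition (\ref{moment}) is trivial for $b=0$. For $b\ge1$ it follows from the triangle inequality, since
$4.5\epsilon+9\epsilon\le14\epsilon$. Also, $\ln|G_b|\le6(b+1)D$.

\begin{lemma}\label{ex2}
Example 2 is an expansion scheme of complexity $D_1(\kappa)$.
\end{lemma}
{\it Proof.} Write $\U=\U^b$. We have $U_i\le2q_i+1/\kappa$ and $\kappa>N$, so $\U\in Y_b$. If
$q_i<\epsilon^2/\kappa$, then $\Var\,U_i\le q_i\epsilon^2/\kappa$. Otherwise $\Var\,U_i\le\epsilon^2q_i^2/4$.
Hence $Z=(\U\cdot\p)/z$ has mean $1$ and variance
\[
\sigma^2=\frac1{z^2}\sum_ip_i^2\,\Var\,U_i\le\frac{\epsilon^2}{\kappa z}+\frac{\epsilon^2}4\le\frac54\epsilon^2.
\]
Put $\bar r=(\q|\p)\cdot\vr$ and $X=(\U|\p)\cdot\vr-\bar r$, so that $|X|\le2$. The identity
$XZ=z^{-1}\sum_iU_ip_i(r_i-\bar r)$ holds also when $Z=0$. It shows that $XZ$ has mean zero and variance at
most $4\sigma^2$. From $X=XZ+X(1-Z)$ we get $\|X\|_2\le4\sigma\le4.5\epsilon$.

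To count $Y_b$, number the grid points $0,1,2,\dots$ in increasing order. Since
$\ln(1+\epsilon)\ge\epsilon/2$, the index of a point $x$ is at most
$1+\frac2\epsilon\ln(1+x\kappa/\epsilon^2)$. Put $\Lambda=\ln(e\kappa/N)\ge1$. By concavity, the average
index of the coordinates of a vector in $Y_b$ is at most
\[
1+2^{b+1}\ln\left(1+\frac{3\cdot4^b\kappa}N\right)\le1+2^{b+1}\cdot2(b+1)\Lambda\le1+4^{b+1}\Lambda.
\]
The number of nonnegative integer vectors with sum at most $Ny$ is
$\binom{\lfloor Ny\rfloor+N}{N}\le(e(1+y))^N$. Since $2+4^{b+1}\Lambda\le6^{b+1}\Lambda$ and
$D_1(\kappa)=N\ln(e\Lambda)\ge N$, we obtain
\[
\ln|Y_b|\le N\ln(e\Lambda)+N(b+1)\ln6\le3(b+1)D_1(\kappa).
\]
\qed

\begin{lemma}\label{ex3}
Example 3 is an expansion scheme of complexity $D_2(W)$.
\end{lemma}
{\it Proof.} Let $\vv$ be the vector with largest coordinate $1$ whose gaps are truncated but not yet
rounded. Let $i$ be the first awake expert in the sorted order. Then $q_i>0$ and $p_i\ge1/W$. Let $J$
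consist of $i$ and the experts that follow it, up to the first gap exceeding $L$ or to the end.

On $J$ the vectors $\q$ and $\vv$ are proportional. In both, the weight of any expert after $J$ is at most
$e^{-L}$ times the weight of $i$. So $\q|\p$ and $\vv|\p$ have the same conditional law on $J$, and each has
mass at most $NWe^{-L}=\epsilon$ outside $J$. Hence $\|\vv|\p-\q|\p\|_1\le2\epsilon$.

Rounding gives $e^{-\epsilon}\vv\le\U^b\le\vv$ in each coordinate. Therefore
$\U^b|\p\ge e^{-\epsilon}\,\vv|\p$ and $\|\U^b|\p-\vv|\p\|_1\le2\epsilon$. This proves the first inequality
in (\ref{approx}).

Put $M=N+\ln W\ge2$. Since $L\le M-1+b$, the number of possible values of a gap is at most
\[
2+2^bNL\le2^bM(M+b)\le4^bM^2\le M^{2b+2}.
\]
There are at most $M^N$ orders, so $\ln|Y_b|\le(2b+3)N\ln M\le3(b+1)D_2(W)$. \qed

\medskip
\noindent{\it Proof of Theorem~\ref{upper}.} We first compare ChainHedge-2 with its copies, using the mixloss
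argument of \citet{REGK14}. The prior weights sum to $1$. Put $\lambda_t=\sqrt{V_{t-1}}$ and
\[
\Phi_t(\lambda)=-\lambda\ln\sum_j\pi_je^{-H_{j,t}/\lambda},\qquad\Phi_t(0)=\inf_jH_{j,t}.
\]
By the power mean inequality, $\Phi_t$ is nondecreasing. Hence the mixlosses
$m_t=\Phi_t(\lambda_t)-\Phi_{t-1}(\lambda_t)$ satisfy, for every $j$,
\[
\sum_{t=1}^Tm_t\le\Phi_T(\lambda_T)\le H_{j,T}+\sqrt{V_T}\ln\frac1{\pi_j}.
\]
The losses of all copies lie in $[l^-_t,l^+_t]$, and so do $h_t$ and $m_t$. Thus $h_t=m_t$ if $s_t=0$.
For $s_t>0$, the Hoeffding lemma gives
\[
h_t-m_t\le\min\left\{s_t,\frac{s_t^2}{8\lambda_t}\right\}\le\frac{\sqrt2\,s_t^2}{\sqrt{V_t}},
\]
where we use the first term of the minimum if $s_t^2\ge V_{t-1}$ and the second one otherwise. Summing,
\begin{equation}\label{meta}
\sum_{t=1}^Th_t-H_{j,T}\le\left(3+\ln\frac1{\pi_j}\right)\sqrt{V_T}.
\end{equation}

Suppose that $D=D_1(\kappa)$; the case $D=D_2(W)$ is the same. Take the least $\alpha$ with
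$2^\alpha\ge k+1$ and the least $\nu$ with $\kappa_\nu\ge\kappa$. Then $2^\alpha\le2(k+1)$ and
$2^\nu\le D_1(\kappa_\nu)\le2D$, and all pairs $(\q_t,\p_t)$ are admissible for the corresponding copy $j$.
Put $x=(k+1)D\ge1$. By Lemma~\ref{mainlemma}, the regret of this copy is at most $440\sqrt{xV_T}$. Also,
$3+\ln(1/\pi_j)\le3+\ln(32x)\le7\sqrt x$. Adding (\ref{meta}) completes the proof. \qed

\section{Lower bounds}\label{low}

\noindent{\it Proof of Proposition~\ref{proper}.} At each step give confidence $1$ and loss $1$ to an expert
with the larger weight, and confidence $1/\kappa$ and loss $0$ to the other one. Then
$h_t\ge\kappa/(\kappa+1)$. One of the two experts has total loss at most $T/2$. Its unit vector $\q$
satisfies $\q|\p_t=\q$ for all $t$, and the bound follows. \qed

\medskip
For Theorem~\ref{lower} we use the tree argument of \citet{BPS09}. Consider a complete binary tree of depth
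$d$ whose inner nodes are labeled by pairs $(\p,\vr)$ with $\vr\in[-1,1]^N$. The two edges leaving a node are
labeled $y=1$ and $y=-1$. Call the tree {\it shattered} if each path from the root to a leaf has a comparison
vector $\q$ such that, at every inner node of the path,
\[
\q\cdot\p>0,\qquad\q\cdot\p\ge1/\kappa,\qquad y\,(\q|\p)\cdot\vr\ge1/6,
\]
where $y$ labels the edge taken.

\begin{lemma}\label{tree}
Given a shattered tree of depth $d$, any algorithm has
$E\bar R^{(\q)}_T\ge\frac1{24}\min\{T,\sqrt{(k+1)dT}\}$ for some confidences taken from the tree, losses in
$[0,1]$, and comparison sequence with at most $k$ switches satisfying (\ref{c1}).
\end{lemma}
{\it Proof.} Walk down $k+1$ successive copies of the tree, stopping after $n=\min\{T,(k+1)d\}$ nodes. Stay
at each node $(\p,\vr)$ for $\tau=\lfloor T/n\rfloor\ge T/(2n)$ steps. At these steps present the confidences
$\p$ and the losses $l_{i,t}=(1-\xi_tr_i)/2$, where the $\xi_t$ are independent uniform signs. Leave the node
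along the edge labeled by the sign of the sum of these $\tau$ signs, breaking ties arbitrarily. At any
remaining steps repeat the last confidences and comparison vector with zero losses.

In each copy use the comparison vector of the path taken, extending an unfinished path arbitrarily. The
expected loss of the learner at a node is $\tau/2$. The loss of the comparator is at most
$\tau/2-\frac1{12}|\sum\xi_t|$. By the Khinchine inequality, $E|\sum\xi_t|\ge\sqrt{\tau/2}$. So the expected
regret is at least $\frac n{12}\sqrt{\tau/2}\ge\frac1{24}\sqrt{nT}$, and some fixed choice of the signs
achieves this bound. \qed

\medskip
\noindent{\it Proof of Theorem~\ref{lower}.} Since $24\sqrt{12}<84$, it suffices to construct a shattered
tree of depth at least $D/12$, or of arbitrary depth if $D=\infty$. Experts not mentioned at a node have
$r_i=0$ and confidence $\theta$. We take $\theta=0$ for the first statement and $\theta=1/\kappa$ for the
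second.

{\it Case $\kappa<16N$.} Put $n=\min\{\lfloor\kappa\rfloor,\lfloor N/2\rfloor\}$ and
$j=\lfloor\log_2(N/n)\rfloor\ge1$. Form $n$ disjoint groups of $2^j$ experts, and index each group by
$\{-1,1\}^j$. The tree has one layer for each group and each of the $j$ positions. In this layer the experts
of the group have confidence $1$, and $r_i$ is the sign in that position of the index of $i$.

A path selects one expert in each group. Let $\q$ be uniform on these $n$ experts. Then
$\q\cdot\p\ge1/n\ge1/\kappa$, and $\q|\p$ gives the selected expert of the current group the mass
$1/(1+(n-1)\theta)\ge1/2$. So the tree is shattered and has depth $nj$.

If $\kappa\le N$, then $n\ge\kappa/3$ and $\ln(eN/\kappa)\le1+(j+1)\ln2\le3j$. If $N<\kappa<16N$, then
$n\ge N/3$ and $D_1(\kappa)\le3N$. In both cases $nj\ge D_1(\kappa)/9$.

{\it Case $\kappa\ge16N$.} Let $j\ge1$ be an integer with
\begin{equation}\label{j1}
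2^j\le\log_4(\kappa/N).
\end{equation}
Each of the first $\lfloor N/2\rfloor$ experts has an unnormalized weight $4^{-x_i}$, where
$x_i\in\{0,\dots,2^j-1\}$ depends on the path. The tree finds these numbers in turn by binary search, using
$j$ questions ``is $x_i\le c$?'' for each, with $0\le c\le2^j-2$. The edge $y=1$ means ``yes''.

At such a node, expert $i$ has confidence $1$ and $r_i=1$. One of the last $\lceil N/2\rceil$ experts serves
as a reference. Its coordinate of $\vr$ is $-1$, and its weight times its confidence equals $4^{-c}/2$. This
can be arranged in two ways:
\begin{itemize}
\item[(a)] one reference of weight $1$ is used throughout, with confidence $4^{-c}/2$;
\item[(b)] if $2^j\le N/2+1$, each $c$ has its own reference, of weight $4^{-c}/2$ and confidence $1$.
\end{itemize}
Unused experts have weight $0$, and $\q$ is the normalized weight vector.

The total weight is at most $N$, and $4^{-c}/2\ge4^{-2^j}\ge N/\kappa$ by (\ref{j1}). Hence
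$\q\cdot\p\ge1/\kappa$. The experts other than $i$ and the reference contribute at most $N\theta\le4^{-c}/2$
to the sum of weights times confidences. So these two experts carry at least half of the mass of $\q|\p$.
The ratio of their masses is at least $2$ if $x_i\le c$, and at most $1/2$ otherwise. Thus
$y\,(\q|\p)\cdot\vr\ge\frac12\cdot\frac13$, and the tree is shattered. Its depth is at least $Nj/3$.

If $j+1$ violates (\ref{j1}), then $\ln(e\kappa/N)\le1+2^{j+1}\ln4\le2^{j+2}$, and so
$D_1(\kappa)\le4Nj$. Variant (a), with the largest $j$ satisfying (\ref{j1}), therefore proves the second
statement.

For the first statement we also need (\ref{c2}). One of the two variants satisfies it whenever
\begin{equation}\label{j2}
2^j\le\max\{\log_4W,\;N/2+1\}.
\end{equation}
The value $j=1$ satisfies (\ref{j1}) and (\ref{j2}). If $\kappa=W=\infty$, every $j$ does. Otherwise take the
largest such $j$. If $j+1$ violates (\ref{j1}), then $D\le4Nj$ as above. If it violates (\ref{j2}), then
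$N+\ln W\le2^{j+3}$ and $D\le D_2(W)\le3Nj$. In both cases the depth is at least $D/12$. \qed

\medskip
\noindent{\it Proof of Proposition~\ref{hard}.} We exhibit a comparator that correlates with the parity, as
\citet{KKMS08} did for halfspaces. Use the experts $0,1,\dots,n$. Convert a pair $(x,y)$ into one step by
putting $y'=(-1)^dy$ and
\[
p_0=1,\quad l_0=\frac{1-y'}2,\qquad p_i=\frac{3+x_i}4,\quad l_i=\frac{1+y'}2\quad(1\le i\le n).
\]
If $y$ is an independent uniform sign, the expected loss of the learner is $1/2$ at each step.

Now let $y$ be the noisy parity of a set $S$ of size $d$. Put $q_0=1/2$ and $q_i=1/(2d)$ for $i\in S$. The
mass of expert $0$ in $\q|\p$ is
\[
f(x)=\Bigl(\frac74+\frac1{4d}\sum_{i\in S}x_i\Bigr)^{-1}
=\int_0^\infty e^{-7u/4}\prod_{i\in S}e^{-ux_i/(4d)}\,du,
\]
and the loss of the comparator is $(1+y')/2-y'f(x)$. Using $\sinh v\ge v$ for $v\ge0$ and $d!\ge(d/e)^d$,
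we get
\[
E[y'f(x)]=\frac12\int_0^\infty e^{-7u/4}\sinh^d\Bigl(\frac u{4d}\Bigr)du
\ge\frac27\cdot\frac{d!}{(7d)^d}\ge\frac27(7e)^{-d}.
\]
Denote the last number by $\delta$. The expected loss of the comparator is at most $1/2-\delta$ per step.
For $T=\lceil(2N^C/\delta)^{1/c}\rceil$, the expected average loss of the learner is therefore at most
$1/2-\delta/2$. Average this loss over $O(\delta^{-2})$ independent runs and compare the result with
$1/2-\delta/4$. By the Hoeffding inequality, this test succeeds with probability at least $2/3$. Its running
time is polynomial in $n$ and $2^d$. \qed

\end{document}
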